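# A short proof of posterior propriety for computer code validation via mixture estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer code can be validated by estimating a mixture of a pure-code model and a model corrected by a Gaussian-process discrepancy. For a code that is linear in its calibration parameters, Soleimani, Barbillon, Kamary and Keller (2026) proved that the Jeffreys prior on the shared parameters gives a proper posterior. In this paper, we prove their theorem in a few lines. We keep only the likelihood factor of the worst-fitted observation and bound all the others by the reciprocal of the noise standard deviation. What remains is a convolution of two univariate normal densities and a Gamma integral. The proof uses neither latent allocations nor covariance matrices, and it also covers thresholded allocations and orthogonal Gaussian-process priors.

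*Keywords:* Computer code validation, Mixture model, Jeffreys prior, Posterior propriety.

## 1 Introduction

A computer code that stands in for a physical experiment has to be checked against field measurements. In the framework of Kennedy and O'Hagan (2001), the systematic error of the code is a discrepancy function with a Gaussian-process prior, and Damblin et al. (2016) treated validation as a choice between the models with and without this function. Following Kamary et al. (2014), one may instead estimate a mixture of the two models. Parameters common to both components can then be given an improper prior, provided that the posterior is shown to be proper.

A propriety result of this kind was stated by Kamary et al. (2019) for the prior $1/\lambda$, where $\lambda$ is the noise standard deviation. Soleimani et al. (2026, Theorem 1) established propriety for the joint Jeffreys prior, and theirs is the only earlier proof of that theorem known to us. They expand the likelihood of $n$ observations over its $2^n$ allocations and integrate out the discrepancy, the calibration parameters, the noise variance and the mixture weight in closed form. Spectral decompositions justify these integrations, and a compactness argument controls the resulting determinants and quadratic forms.

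Related models have been studied extensively. For instance, Berger et al. (2001) and Gu (2019) considered Gaussian-process models without a mixture, whereas Kamary et al. (2018) considered independent samples from location-scale mixtures. The mixed-model theorems of Fernández et al. (1997) and Rubio and Steel (2018) allow general random effects, but require the combined design of fixed and random effects to have rank less than $n$. This fails here, since each observation has its own discrepancy value.

In this paper, we bound the likelihood before integrating it. Two of our ingredients are borrowed. Replacing surplus likelihood factors by an upper bound is a familiar device in robust regression, as is the observation that no regression surface passes close to all the data (see Gagnon et al., 2020). Bounds on a likelihood in terms of a norm were used for propriety by Michalak and Morris (2016). The point of our proof is to retain a *single* factor, chosen as a function of the calibration parameter, before integrating out the discrepancy. The dependence between observations and the sum over allocations then both disappear, and there is no determinant or eigenvalue to estimate.

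Section 2 recalls the model and the priors. Section 3 contains the theorem, its proof and an extension, and Section 4 concludes. The appendix shows that the restrictions on the data and on the variance ratio cannot simply be dropped.

## 2 Modeling framework

**Competing models.** Let $Y=(y_1,\ldots,y_n)^\top$ be measurements taken at inputs $x_1,\ldots,x_n$. The code output is $g(x)\theta$ with $\theta\in\mathbb R^d$. We write $G$ for the $n\times d$ matrix with rows $g(x_i)$, and $\mathrm{Col}(G)$ for its column space. The pure-code and discrepancy-corrected models are

$$
\mathcal M_0:\ y_i=g(x_i)\theta+\epsilon_i,\qquad 
\mathcal M_1:\ y_i=g(x_i)\theta+\delta(x_i)+\epsilon_i,
$$

with independent errors $\epsilon_i\sim\mathcal N(0,\lambda^2)$.

**Encompassing mixture.** Let $\varphi_v$ be the $\mathcal N(0,v)$ density and let $r_i=y_i-g(x_i)\theta$. The mixture model $\mathcal M_\alpha$ has likelihood $\prod_{i=1}^n f_i$, where

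$$
f_i=\alpha\,\varphi_{\lambda^2}(r_i)+(1-\alpha)\,\varphi_{\lambda^2}\big(r_i-\delta(x_i)\big),\qquad \alpha\in[0,1]. \tag{1}
$$

**Prior specification.** Writing $\delta=(\delta(x_1),\ldots,\delta(x_n))^\top$, the priors are

$$
\pi(\theta,\lambda^2)\propto(\lambda^2)^{-d/2-1},\qquad 
\alpha\sim\mathcal B(a_0,a_0),\qquad 
\delta\mid\theta,\lambda^2,\alpha,k,\gamma_\delta\sim\mathcal N_n\Big(0,\frac{\lambda^2}{k}\,\mathrm{Corr}_{\gamma_\delta}\Big). \tag{2}
$$

Here $a_0>0$, and $\mathrm{Corr}_{\gamma_\delta}$ is the correlation matrix of a kernel with correlation length $\gamma_\delta$. The priors of $\alpha$, $k$ and $\gamma_\delta$ are independent and do not involve $(\theta,\lambda^2)$. As in the model and the proof of Soleimani et al. (2026), the variance ratio satisfies $k\ge\underline k$ for a constant $\underline k>0$.

**Marginal likelihood.** Let $\mathbb E$ denote the prior expectation over $(\alpha,k,\gamma_\delta,\delta)$ with $(\theta,\lambda^2)$ held fixed. The posterior is proper when

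$$
m(Y)=\int_{\mathbb R^d}\int_0^\infty \mathbb E\Big[\prod_{i=1}^n f_i\Big]\,(\lambda^2)^{-d/2-1}\,\mathrm d\lambda^2\,\mathrm d\theta \tag{3}
$$

is positive and finite. Since the likelihood is positive, $m(Y)>0$, and Tonelli's theorem allows any order of integration.

## 3 Propriety of the posterior distribution

**Theorem 1** (Soleimani et al., 2026). *Let $x_1,\ldots,x_n$ be distinct points of $[0,1]^p$, and let $G$ have rank $d$, with $n>d\ge1$. Consider $\mathcal M_\alpha$ with the priors of Section 2, and suppose that*

*I. the kernel is stationary and $\mathrm{Corr}_{\gamma_\delta}$ is continuous in $\gamma_\delta$;*

*II. the priors of $\gamma_\delta$ and $k$ are proper and compactly supported;*

*III. $\mathbb E[k^{n/2}]<\infty$.*

*Then the posterior is proper for every $Y\notin\mathrm{Col}(G)$, and hence almost surely.*

The subspace $\mathrm{Col}(G)$ has Lebesgue measure zero because $n>d$. The original proof excludes the same set, and the posterior is improper on it (Appendix A).

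*Proof.* Let $\rho=\rho(\theta)=\max_i|r_i|$ be the largest absolute residual. Since $Y$ and the columns of $G$ are linearly independent, $(t,\theta)\mapsto\|tY-G\theta\|_\infty$ is a norm on $\mathbb R^{1+d}$, and is therefore equivalent to $|t|+\|\theta\|$. Taking $t=1$ gives an $\eta>0$ such that

$$
\rho(\theta)\ge\eta\,(1+\|\theta\|)\qquad\text{for all }\theta\in\mathbb R^d. \tag{4}
$$

Fix $(\theta,\lambda^2)$ and choose $j$ with $|r_j|=\rho$. This index does not depend on the variables integrated by $\mathbb E$. Given $(\alpha,k,\gamma_\delta)$, we have $\delta(x_j)\sim\mathcal N(0,\lambda^2/k)$. Convolving two normal densities and setting $c=1+1/\underline k$, we obtain

$$
\mathbb E[f_j]=\mathbb E\big[\alpha\,\varphi_{\lambda^2}(\rho)+(1-\alpha)\,\varphi_{(1+1/k)\lambda^2}(\rho)\big]\le\lambda^{-1}e^{-\rho^2/(2c\lambda^2)},
$$

because both variances lie in $[\lambda^2,c\lambda^2]$. By (1), each of the other $n-1$ factors is at most $\lambda^{-1}$, so

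$$
\mathbb E\Big[\prod_{i=1}^n f_i\Big]\le\lambda^{-n}e^{-\rho^2/(2c\lambda^2)}. \tag{5}
$$

Insert (5) into (3) and put $q=(n+d)/2$. The Gamma integral $\int_0^\infty v^{-q-1}e^{-b/v}\,\mathrm dv=\Gamma(q)\,b^{-q}$, with $b=\rho^2/(2c)>0$, gives

$$
m(Y)\le\Gamma(q)\,(2c)^q\int_{\mathbb R^d}\rho(\theta)^{-(n+d)}\,\mathrm d\theta. \tag{6}
$$

This is finite by (4), since $n+d>d$. $\qquad\blacksquare$

### 3.1 Threshold-based allocation and orthogonal priors

From conditions I–III, the proof used only that the priors are proper. It did not use that the inputs are distinct or that $\mathrm{Corr}_{\gamma_\delta}$ is invertible. The same argument gives the following extension, in which a moment condition replaces the bound $k\ge\underline k$.

**Theorem 2.** *Let $G$ have rank $d$ and let $Y\notin\mathrm{Col}(G)$. Keep the prior (2) on $(\theta,\lambda^2)$, and give $(\alpha,k,\gamma_\delta)$ any proper prior that does not involve $(\theta,\lambda^2)$. Suppose that*

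*I. in each $f_i$, the weight $\alpha$ is replaced by a measurable function $w_i\in[0,1]$ of the parameters, which may depend on $\delta$;*

*II. given $(\theta,\lambda^2,\alpha,k,\gamma_\delta)$, each $\delta(x_i)$ is centered normal with variance at most $\lambda^2/k$;*

*III. $k>0$ and $\mathbb E[k^{-(n+d)/2}]<\infty$.*

*Then the posterior is proper.*

*Proof.* Take $\rho$, $j$ and $q$ as before. We still have $0<f_i\le\lambda^{-1}$ for all $i$, and

$$
f_j\le\varphi_{\lambda^2}(r_j)+\varphi_{\lambda^2}\big(r_j-\delta(x_j)\big).
$$

Put $c_k=1+1/k$. By the same convolution, each term on the right has conditional expectation, given $(\alpha,k,\gamma_\delta)$, at most $(2\pi\lambda^2)^{-1/2}e^{-\rho^2/(2c_k\lambda^2)}$. Since $2<\sqrt{2\pi}$, inequality (5) holds conditionally with $c_k$ in place of $c$. Integrating $k$ last gives (6) with $c^q$ replaced by $\mathbb E[c_k^q]$, which is finite by III. $\qquad\blacksquare$

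The thresholded allocation prior of Soleimani et al. (2026, Section 3.1), with threshold $s>0$, is the case $w_i=1-(1-\alpha)\mathbf 1\{|\delta(x_i)|>s\}$. The orthogonal Gaussian process of Plumlee (2017) subtracts a positive semidefinite kernel from the original covariance, so it satisfies II. Both variants therefore have proper posteriors, whether they are used separately or together.

## 4 Conclusion

Propriety of the code validation mixture rests on one fact: for every value of $\theta$, some observation is missed by at least a fixed multiple of $1+\|\theta\|$. The likelihood factor of that observation controls both small noise variances and large calibration parameters. Only the univariate marginals of the discrepancy enter the argument, so the correlation structure and the allocation rule can be changed without a new proof.

## Appendix

The restrictions $Y\notin\mathrm{Col}(G)$ and $k\ge\underline k>0$ are both imposed in the proof of Soleimani et al. (2026), although their statement does not display them. Section A verifies that the theorem becomes false if either is omitted. Nothing in Section 3 depends on this appendix.

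### A Impropriety without the restrictions on $Y$ and $k$

**Proposition 3.** *Consider the model (1)–(2), with $G$ of rank $d$ and independent proper priors on $\alpha$, $k>0$ and $\gamma_\delta$. Then $m(Y)=\infty$ in each of the following cases:*

*I. $Y\in\mathrm{Col}(G)$;*

*II. $Y$ is arbitrary, $\mathrm{Corr}_{\gamma_\delta}$ is positive definite, $k\le1$ and $\mathbb E[k^{-d/2}]=\infty$.*

Case II includes the uniform prior for $k$ on $[0,1]$ when $d\ge2$. The rate $k^{-d/2}$ was pointed out by Soleimani et al. (2026), who introduced $\underline k$ for this reason.

*Proof.* In case I, use $\prod_i f_i\ge\alpha^n\prod_i\varphi_{\lambda^2}(r_i)$. Writing $Y=G\theta_0$ and substituting $\theta=\theta_0+\lambda u$ shows that $\int\prod_i\varphi_{\lambda^2}(r_i)\,\mathrm d\theta=C\lambda^{d-n}$ for a constant $C>0$. Hence

$$
m(Y)\ge C\,\mathbb E[\alpha^n]\int_0^\infty(\lambda^2)^{-n/2-1}\,\mathrm d\lambda^2=\infty.
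$$

In case II, use $\prod_i f_i\ge(1-\alpha)^n\prod_i\varphi_{\lambda^2}(r_i-\delta(x_i))$. Write $R=\mathrm{Corr}_{\gamma_\delta}$, $r=Y-G\theta$ and $\sigma^2=\lambda^2/k$. Integrating the last product against the prior of $\delta$ gives the $\mathcal N_n(0,\sigma^2(kI_n+R))$ density at $r$. Since $R\preceq kI_n+R\preceq I_n+R$, this density is at least

$$
\psi(\theta,\sigma^2,\gamma_\delta)=(2\pi\sigma^2)^{-n/2}\det(I_n+R)^{-1/2}\exp\Big(-\frac{r^\top R^{-1}r}{2\sigma^2}\Big)>0.
$$

For fixed $k$, we have $(\lambda^2)^{-d/2-1}\mathrm d\lambda^2=k^{-d/2}(\sigma^2)^{-d/2-1}\mathrm d\sigma^2$. Therefore

$$
m(Y)\ge\mathbb E[(1-\alpha)^n]\;\mathbb E[k^{-d/2}]\int\psi(\theta,\sigma^2,\gamma_\delta)\,(\sigma^2)^{-d/2-1}\,\mathrm d\theta\,\mathrm d\sigma^2\,\pi(\mathrm d\gamma_\delta)=\infty.\qquad\blacksquare
$$
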